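# A Sharp Single-Snapshot Kraft Inequality for Variance-Component Based Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized maximum likelihood (GML) rule of Qiu and Dogandžić selects a sparse variance-component model by subtracting half the log-determinant of the Fisher information from the log likelihood. This penalty comes from a large-sample approximation, yet the rule is applied to a single measurement vector. We ask whether it still defines a valid code length. For one real-valued measurement vector and every sensing matrix, we prove that it does, after a proper prior weight and an explicit constant are included. The resulting Kraft inequality holds jointly for all nondegenerate local likelihood maxima whose free variance components are positive. Each distinct signal variance contributes a factor $(\pi e)^{-1/2}$, which is the best possible. For known noise covariance, we then bound the minimax regret of the sparse Bayesian learning model over measurements of bounded energy. The bound depends on the sensing matrix only through its linearly independent column sets. We also find the regret up to $o(1)$ as the energy bound grows. Finally, we show that the single-snapshot assumption is essential. With two snapshots, or with complex measurements, the inequality can fail by order $k\ln k$ nats for $k$ variance components.

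## I. Introduction

Variance-component models are a standard tool in sparse signal reconstruction. Sparse Bayesian learning (SBL) [2], [3] gives each signal element its own variance. The model of Qiu and Dogandžić [1] gives distinct variances only to the elements of an index set $A$ and pools the rest. It then selects $A$ by evaluating

$$\mathrm{GL}(\rho)=\ln p(y\,|\,\rho)-\tfrac12\ln|\mathcal I(\rho)| \tag{1.1}$$

at the maximum likelihood (ML) estimate of the variance components $\rho$. Here $y$ is the measurement vector and $\mathcal I$ is the Fisher information matrix (FIM).

A footnote in [1] relates this GML rule to stochastic complexity. That relation is asymptotic and presumes that the parameters can be estimated accurately. In sparse reconstruction, each distinct variance is estimated from *one* signal coefficient, however small the noise. Moreover, the second term of (1.1) becomes an unbounded reward as the FIM approaches singularity. It is therefore natural to ask whether the rule corresponds to any code, that is, whether a suitably weighted $e^{\mathrm{GL}}$ integrates over $y$ to at most one.

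Earlier work on such normalizing integrals falls into three groups: asymptotic expansions, exact identities, and finite-sample bounds.

The basic expansion is Rissanen's [5]. It approximates the Shtarkov integral [4] of a $k$-parameter model by $(2\pi)^{-k/2}\int|\mathcal I|^{1/2}$. Higher-order terms are known for exponential families [6]. These expansions need a growing sample size, and the leading term can misorder even nested models in finite samples [7].

Exact identities express the Shtarkov integral through the density of the ML estimator; see [8] for continuous models. Formulas of Kac–Rice type for that density appear in [9]. We start from such an identity, which by itself gives no comparison with the Fisher determinant.

Finite-sample bounds are available for Gaussian mixtures [10] and for penalized smooth losses [11]. Closest in spirit to our results is Mourtada's evaluation of the Shtarkov integral for Gaussian *means* in a convex body [12]. For variance components the likelihood is nonconcave, and its many possible stationary points complicate even the recent large-system analysis of SBL in [13]. We know of no earlier finite-sample comparison between the complexity of these models and their Fisher determinant.

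We make three contributions.

First, we prove a Kraft inequality for (1.1) with one real snapshot. It requires no condition on the sensing matrix and allows the pooled and noise variances to be estimated. It covers all nondegenerate local maxima with positive free components at once, and its constant per distinct variance is optimal.

Second, for known noise covariance and bounded measurement energy, we bound the stochastic complexity of SBL and of its sparse submodels. We also determine its exact high-energy behavior, which is governed by the number of chains of subspaces spanned by sensing columns.

Third, we show where the inequality stops. Variance components of unrestricted rank, and repeated or complex snapshots, can make the normalizing integral superexponential in the number of parameters.

Section II describes the model, and Section III presents the Kraft inequality. Section IV treats stochastic complexity, Section V gives extremal examples, and Section VI concludes.

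### A. Notation

- $\mathcal N(y;0,\Sigma)$ is the zero-mean real Gaussian probability density function (pdf), and $\phi$ is the standard one.
- $|\cdot|$ is the determinant of a matrix or the absolute value of a scalar. Empty determinants equal one.
- $X\succ0$ and $X\succeq0$ denote positive definiteness and semidefiniteness.
- $|X|_+$ equals $|X|$ if $X\succ0$ and zero otherwise.
- $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\rm op}$ are the Euclidean, Frobenius, and operator norms.
- $\odot$ is the Hadamard product.

We use Oppenheim's inequality [14, Sec. 7.8]: if $X,Y\succ0$, then $X\odot Y\succ0$ and

$$|X\odot Y|\ge|X|\prod_iY_{ii}. \tag{1.2}$$

## II. The Measurement Model and Its Likelihood Maxima

Let $H$ be a real $N\times m$ sensing matrix with nonzero columns $h_i$. Let $H_A$ be its restriction to an index set $A$ of size $k$, and let $B$ be the complement of $A$. In [1, eq. (2.6)], $y$ is zero-mean Gaussian with covariance

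$$H_ADH_A^T+\gamma^2H_BH_B^T+\sigma^2C,\qquad D=\mathrm{diag}\{\delta_i:i\in A\}, \tag{2.1}$$

where $C\succ0$ is known. We write $\delta_i$ for the variances denoted $\delta_{A,i}^2$ in [1].

To treat all choices of free parameters together, we use

$$p(y\,|\,\rho)=\mathcal N(y;0,\Sigma),\qquad \Sigma=\Sigma_0+\sum_{i\in A}\delta_ih_ih_i^T+\sum_{a=1}^r\gamma_aV_a. \tag{2.2}$$

Here $\Sigma_0,V_a\succeq0$ are known, $\rho=(\delta,\gamma_1,\dots,\gamma_r)\in\Theta=(0,\infty)^{k+r}$, and we assume $\Sigma\succ0$ on $\Theta$. Model (2.1) corresponds to

- $r=0$ when $\gamma^2$ and $\sigma^2$ are fixed;
- $r=1$ when $\gamma^2$ is estimated and $\sigma^2$ is fixed, possibly at zero;
- $r=2$ when both are estimated.

Put $P=\Sigma^{-1}$ and

$$G=H_A^TPH_A,\qquad R_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}. \tag{2.3}$$

Thus $R$ is a correlation matrix, and $0\le|R|\le1$.

In (1.1), we take $\mathcal I$ to be the FIM of all $k+r$ free parameters. For $r=0$, it equals $\frac12G\odot G$. For $r=1$, (1.1) is exactly [1, eq. (3.2)].

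We call $\hat\rho\in\Theta$ a *regular maximum* if the log likelihood has zero gradient and negative definite Hessian at $\hat\rho$. The set of regular maxima is denoted by $\mathcal M_A(y)$; it is a single point when $k+r=0$. The FIM is automatically nonsingular at a regular maximum, see Appendix A.

## III. The GML Rule and Its Kraft Inequality

*Theorem 1:* Under model (2.2), every Borel function $w\ge0$ on $\Theta$ satisfies

$$\int_{\mathbb R^N}\sum_{\hat\rho\in\mathcal M_A(y)}e^{\mathrm{GL}(\hat\rho)}\,w(\hat\rho)\,dy\;\le\;c_r\,(\pi e)^{-k/2}\int_\Theta|R(\rho)|\,w(\rho)\,d\rho, \tag{3.1}$$

where $c_0=1$, $c_1=2$, $c_2=6$, and $c_r=(Kr)^{r/2}$ for $r\ge3$, with $K$ an absolute constant. If $r=0$ and $H_A^T\Sigma_0^{-1}H_A$ is diagonal, then $|R|=1$ and equality holds.

*Proof:* See Appendix B. □

The constants do not depend on $N$, $m$, $H$, or the noise level. For $r=0$, orthogonal columns are the extremal case, and the large-sample constant $(2\pi)^{-k/2}$ is too large by a factor of at least $(e/2)^{k/2}$. The factor $|R|$ shows that nearly dependent columns are harmless: they produce regular maxima rarely enough to outweigh the reward in (1.1).

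When $\sigma^2$ is estimated, [1] omits its row and column from the FIM. The corresponding diagonal entry is $\frac12\mathrm{tr}[(PC)^2]\le N/(2\sigma^4)$. By Fischer's determinant inequality, (3.1) therefore holds for the objective of [1] after the right-hand integrand is multiplied by $\sqrt{N/2}/\sigma^2$.

### A. A Code for All Index Sets

For each $A$, choose a pdf $w_A$ and a weight $\alpha_A\geq0$, with $\sum_A\alpha_A\le1$. One choice is $\alpha_A=1/[(m+1)\binom mk]$. Define

$$\widetilde{\mathrm{GL}}(A,\rho)=\mathrm{GL}(\rho)+\tfrac k2\ln(\pi e)+\ln[\alpha_Aw_A(\rho)/c_r]. \tag{3.2}$$

*Corollary 1:* The function $\sum_A\sum_{\hat\rho\in\mathcal M_A(y)}e^{\widetilde{\mathrm{GL}}(A,\hat\rho)}$ integrates to at most one. If $y$ has any pdf $p_0$, then for $t>0$,

$$\Pr\big\{\widetilde{\mathrm{GL}}(A,\hat\rho)\ge\ln p_0(y)+t\ \text{ for some $A$ and }\hat\rho\in\mathcal M_A(y)\big\}\le e^{-t}. \tag{3.3}$$

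*Proof:* Sum (3.1) over $A$ and apply Markov's inequality, as in the usual no-hypercompression argument [15]. □

The bound (3.3) holds for whichever index set and regular maximum a search algorithm returns. The search need not find a global optimum.

### B. A Form Without Units

For $r=0$, put

$$t_i(\delta)=-\ln(1-\delta_iG_{ii}). \tag{3.4}$$

The products $\delta_iG_{ii}$ are the well-determinedness factors used in [2]. They do not change when the measurements or sensing columns are expressed in different units.

*Corollary 2:* If $r=0$, every Borel function $g\ge0$ on $(0,\infty)^k$ satisfies

$$\int\sum_{\hat\delta\in\mathcal M_A(y)}p(y\,|\,\hat\delta)\,g\big(t(\hat\delta)\big)\,dy\le(2\pi e)^{-k/2}\int g(t)\,dt. \tag{3.5}$$

*Proof:* See Appendix C. □

For example, take $g(t)=\prod_i(1+t_i)^{-2}$. Then, for $r=0$, Corollary 1 also holds for the objective

$$\ln p(y\,|\,\delta)+\ln\alpha_A+\sum_{i\in A}\big[\tfrac12\ln(2\pi e)-2\ln(1+t_i)\big],$$

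which requires no prior scale for the signal.

## IV. Stochastic Complexity of Sparse Bayesian Learning

Let the noise covariance $\Sigma_0\succ0$ be known, and let $\Sigma=\Sigma_0+\sum_{i=1}^m\delta_ih_ih_i^T$. For $1\le k\le\mathrm{rank}\,H$, define

$$S_k(T)=\int_{y^T\Sigma_0^{-1}y\le T}\ \max_{\delta\ge0,\ \|\delta\|_{\ell_0}\le k}p(y\,|\,\delta)\,dy. \tag{4.1}$$

By [4], $\ln S_k(T)$ is the minimax regret of this model over measurements with whitened energy at most $T$. Taking $k=\mathrm{rank}\,H$ gives the unrestricted SBL model, see Appendix C.

Let $n_j$ be the number of linearly independent sets of $j$ columns of $H$, with $n_0=1$. A *flag* of length $k$ is a chain $\mathcal F_1\subset\dots\subset\mathcal F_k$ of subspaces spanned by columns of $H$, with $\dim\mathcal F_j=j$. Let $F_k$ be the number of such flags, and put

$$\lambda(T)=\ln T/\sqrt{2\pi e}.$$

*Theorem 2:*

(a) For every $H$ and every $T\ge1$,

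$$S_k(T)\le\sum_{j=0}^kn_j\,\lambda(T)^j. \tag{4.2}$$

(b) Suppose that $2k\le\min\{N,m\}$ and that all $2k$-column submatrices of $\Sigma_0^{-1/2}H$ have singular values in $[\mu,\beta\mu]$, where $\mu>0$. Then, for $T\ge T_0=32kN\beta^2$,

$$S_k(T)\ge\tfrac12\tbinom mk\,\lambda(T/T_0)^k. \tag{4.3}$$

(c) For every fixed $H$,

$$\lim_{T\to\infty}S_k(T)/\lambda(T)^k=F_k/k!. \tag{4.4}$$

*Proof:* See Appendix C. □

The bound (4.2) involves no condition number. Now suppose that $m\ge N$ and every $N$ columns are independent, which is the unique representation property assumed in [1]. Then $F_k=k!\binom mk$ for $k<N$, so (4.2) is asymptotically exact. For $k=N$, all flags end in $\mathbb R^N$, so $F_N=(N-1)!\binom m{N-1}$. The regret of the full SBL model is therefore

$$\ln S_N(T)=N\ln\ln T+\ln\Big[\tfrac1N\tbinom m{N-1}\Big]-\tfrac N2\ln(2\pi e)+o(1). \tag{4.5}$$

Although this model has $m$ parameters, only $N$ of them incur a cost that grows with $T$.

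## V. Extremal Examples

### A. Components of Higher Rank and Multiple Snapshots

*Theorem 3:*

(a) For every $k\ge0$ and $r\ge1$, there is a model (2.2) with $|R|\equiv1$ for which (3.1) fails if $c_r$ is replaced by any number smaller than

$$\sqrt2\,(2\pi e)^{-r/2}\big[(r-1)/\sqrt r\,\big]^{r-1}, \tag{5.1}$$

where $0^0=1$.

(b) Let $Y$ consist of $L\ge2$ independent snapshots from (2.2), with $r=0$ and $\Sigma_0=I$. Form GL from their joint likelihood and FIM. There is a constant $a_L>0$ such that, for every even $k\ge4L$, some sensing matrix with $k$ columns and some pdf $w$ satisfy

$$\int e^{\mathrm{GL}(\hat\delta)}\,w(\hat\delta)\,dY\ge(a_Lk)^{k/4}. \tag{5.2}$$

The integral extends only over those $Y$ whose global ML estimate $\hat\delta$ is unique and is a regular maximum.

*Proof:* See Appendix D. □

By part (a), the factor $(\pi e)^{-1/2}$ per distinct variance is optimal for every $r$. Also, the logarithm of the best constant $c_r$ is $\frac r2\ln r+O(r)$.

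Stacking the snapshots in part (b) gives a model (2.2) with $k$ components of rank $L$. Theorem 1 then bounds the integral in (5.2) by $c_k$. For fixed $L\geq2$, the worst-case logarithm of this integral is thus of order $k\ln k$, whereas for $L=1$ it is $-\frac k2\ln(\pi e)$. A circularly symmetric complex measurement with real $H$ consists of two real snapshots, so Theorem 1 does not extend to complex data.

### B. Zero Variance Estimates

Components estimated as zero must be removed from the FIM. To see this, take $r=0$, $\Sigma_0=I_2$, and two unit columns at angle $\theta$. For $\|y\|<1$, the ML estimate is $\delta=0$, by (C.2) below. At that point $|\mathcal I|=(1-\cos^4\theta)/4$. If both components are retained, the integral of $e^{\mathrm{GL}}$ over the unit disk diverges as $\theta\to0$.

## VI. Concluding Remarks

For one real snapshot, a properly weighted GML objective evaluated at regular maxima defines a code for every sensing matrix. The constant per distinct variance is sharp, and the result depends on these components having rank one. For known noise covariance, the same inequality yields the stochastic complexity of SBL at high energy.

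The best values of $c_1$ and $c_2$ remain open. So does the coefficient of $k\ln k$ for multiple snapshots, which our bounds place between $1/4$ and $1/2$. Our results concern likelihood maxima and do not address convergence of the ExCoV iteration in [1].

## Appendix

Appendix A converts the sum over maxima into an integral over parameters. Appendices B, C, and D prove Theorems 1, 2, and 3, respectively.

## Appendix A: An Integral Formula for Regular Maxima

For a smooth map $\xi:\mathbb R^n\to\mathbb R^d$, let $\Gamma$ be the Gram matrix of the gradients of its components. For $g\ge0$, define

$$\langle g\rangle_\xi=\int_{\{\xi=0,\ \Gamma\succ0\}}g\,\phi\,|\Gamma|^{-1/2}\,d\mathcal H^{n-d}, \tag{A.1}$$

where $\mathcal H^{n-d}$ is surface measure. This is the Gaussian expectation of $g$ times a Dirac mass at $\xi=0$, restricted to regular points.

In local coordinates that include $\xi$, (A.1) is an ordinary integral over the remaining coordinates. Consequently, the usual change-of-variables rules apply, and the constraints may be imposed in stages. Moreover, if $\xi$ depends smoothly on a parameter and $g$ is jointly continuous, then (A.1) is lower semicontinuous in that parameter. Indeed, it is a supremum of continuous functions obtained from compactly supported cutoffs in $\{\Gamma\succ0\}$.

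Fix $\rho$, and put $z=P^{1/2}y$ and $Q_a=P^{1/2}(\partial\Sigma/\partial\rho_a)P^{1/2}$. The score $\xi$, the FIM, and the negative Hessian $J$ of the log likelihood are

$$\xi_a=\tfrac12(z^TQ_az-\mathrm{tr}\,Q_a),\qquad \mathcal I_{ab}=\tfrac12\mathrm{tr}(Q_aQ_b),\qquad J=\Gamma-\mathcal I, \tag{A.2}$$

where $\Gamma_{ab}=(Q_az)^T(Q_bz)$. If $J\succ0$, then $\Gamma\succ0$. The $Q_a$ are then linearly independent, so $\mathcal I\succ0$.

*Lemma 1:* For Borel functions $w(\rho)\ge0$ and $\chi(y)\ge0$,

$$\int\chi(y)\sum_{\hat\rho\in\mathcal M_A(y)}e^{\mathrm{GL}(\hat\rho)}w(\hat\rho)\,dy=\int_\Theta\kappa_\chi\,w\,d\rho,\qquad \kappa_\chi=|\mathcal I|^{-1/2}\big\langle\chi\,|J|_+\big\rangle_\xi, \tag{A.3}$$

with $\kappa_\chi=0$ if $\mathcal I$ is singular.

*Proof:* This is the Kac–Rice argument; compare [8], [9]. By the implicit function theorem, the pairs $(y,\hat\rho)$ with $\hat\rho\in\mathcal M_A(y)$ split into countably many Borel pieces of graphs of smooth maps $\hat\rho(y)$. Each map has derivative $J^{-1}\partial_y\xi$, and hence normal Jacobian

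$$|J|^{-1}\,\big|\partial_y\xi\,(\partial_y\xi)^T\big|^{1/2}>0.$$

Apply the coarea formula to each piece and sum. For each fixed $\rho$, substitute $z=P^{1/2}y$, which turns $p(y\,|\,\rho)\,dy$ into $\phi(z)\,dz$. □

Write $\kappa$ for $\kappa_\chi$ when $\chi\equiv1$. A change of basis among the $Q_a$ with determinant $\Delta$ multiplies $|\mathcal I|$, $|\Gamma|$, and $|J|_+$ by $\Delta^2$. Hence $\kappa_\chi$ *does not depend on the basis chosen for their span*.

## Appendix B: Proof of Theorem 1

The proof uses three lemmas. In the first two, $U=[u_1\cdots u_k]$ has linearly independent unit columns and $R=U^TU$. Let $d_j\in(0,1]$ be the squared distance from $u_j$ to the span of $u_1,\dots,u_{j-1}$, so that $|R|=\prod_jd_j$. For $\epsilon\in\{-1,1\}^k$, define

$$M_\epsilon=2R\odot\epsilon\epsilon^T-R\odot R,\qquad z_\epsilon=UR^{-1}\epsilon,\qquad \nu_\epsilon=2^{-k}e^{(k-\|z_\epsilon\|^2)/2}. \tag{B.1}$$

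*Lemma 2:* For every $\epsilon$, $|M_\epsilon|_+\le|R|^2$.

*Proof:* Assume $M_\epsilon\succ0$. After replacing $u_i$ by $\epsilon_iu_i$, we may take all signs positive. Then

$$t^TM_\epsilon t=2\Big\|\sum_it_iu_i\Big\|^2-\|X\|_F^2,\qquad X=\sum_it_iu_iu_i^T. \tag{B.2}$$

The ratio of the $j$th to the $(j-1)$th leading principal minor of $M_\epsilon$ is the minimum of (B.2) subject to $t_j=1$ and $t_i=0$ for $i>j$.

Choose such a $t$ with $\sum_it_iu_i=\sqrt{d_j}\,f_j$, where $f_j$ is the $j$th Gram–Schmidt unit vector. Then $Xf_j=\sqrt{d_j}\,u_j$ and $f_j^TXf_j=d_j$. Counting only the row and column of $X$ in direction $f_j$ gives

$$\|X\|_F^2\ge2\|Xf_j\|^2-(f_j^TXf_j)^2=2d_j-d_j^2.$$

Thus (B.2) is at most $d_j^2$. Multiplying over $j$ proves the claim. □

*Lemma 3:* For every vector $b$,

$$\sum_\epsilon\nu_\epsilon\,e^{b^Tz_\epsilon}\le e^{\|b\|^2/2}. \tag{B.3}$$

In particular, $\sum_\epsilon\nu_\epsilon\le1$, and for $q\geq1$,

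$$\sum_\epsilon\nu_\epsilon\,|b^Tz_\epsilon|^q\le2(q/e)^{q/2}\|b\|^q. \tag{B.4}$$

*Proof:* By projection, we may take $b$ in the column space of $U$. Solving the triangular system $U^Tz_\epsilon=\epsilon$ in the Gram–Schmidt basis gives

$$f_j^T(z_\epsilon-b)=(\epsilon_j-\mu_j)/\sqrt{d_j},$$

where $\mu_j$ depends on $\epsilon$ only through $\epsilon_1,\dots,\epsilon_{j-1}$. Since $d_j\le1$,

$$\tfrac12\sum_{\epsilon_j=\pm1}e^{-(\epsilon_j-\mu_j)^2/(2d_j)}\le e^{-1/2}e^{-\mu_j^2/2}\cosh\mu_j\le e^{-1/2}.$$

Summing successively over $\epsilon_k,\dots,\epsilon_1$ yields $2^{-k}\sum_\epsilon e^{-\|z_\epsilon-b\|^2/2}\le e^{-k/2}$, which is (B.3).

For (B.4), take $\|b\|=1$ and combine (B.3) with $|x|^q\le(\sqrt q/e)^q(e^{\sqrt q\,x}+e^{-\sqrt q\,x})$. □

The next lemma handles the $r$ components of unrestricted rank. It extends Kane's argument for Gaussian surface area [16] from random circles to random spheres.

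*Lemma 4:* Let $\zeta:\mathbb R^n\to\mathbb R^r$ have polynomial components of degree at most two, with gradient Gram matrix $\widetilde\Gamma$. Let $Z$ be an $n\times(r+1)$ standard Gaussian matrix. Let $X_a$ be the maximum norm of the tangential gradient of $\omega\mapsto\zeta_a(Z\omega)$ on the unit sphere $\mathbb S^r$. Then

$$\big\langle|\widetilde\Gamma|\big\rangle_\zeta\le\frac{2^{r+1}}{r!\,\mathrm{area}(\mathbb S^r)}\;\mathrm E\prod_{a=1}^rX_a. \tag{B.5}$$

*Proof:* Let $j(\omega)$ be the absolute Jacobian of $\omega\mapsto\zeta(Z\omega)$ on $\mathbb S^r$. Hadamard's inequality gives $j\le\prod_aX_a$. By Bézout's theorem, the system $\zeta(Z\omega)=v$, $\|\omega\|^2=1$ has at most $2^{r+1}$ solutions with $j(\omega)\ne0$. For any ball $O\subset\mathbb R^r$, the area formula therefore gives

$$\int_{\mathbb S^r}1_O(\zeta(Z\omega))\,j(\omega)^2\,d\omega\le2^{r+1}\,\mathrm{vol}(O)\prod_aX_a.$$

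For fixed $\omega$, the vector $Z\omega$ and the images under $Z$ of an orthonormal tangent frame are independent standard Gaussian vectors. Hence $\mathrm E[j(\omega)^2\,|\,Z\omega]=r!\,|\widetilde\Gamma(Z\omega)|$. By the coarea formula, the left side of the last display has expectation

$$r!\,\mathrm{area}(\mathbb S^r)\int_O\big\langle|\widetilde\Gamma|\big\rangle_{\zeta-v}\,dv.$$

Divide by $\mathrm{vol}(O)$, shrink $O$ to the origin, and use lower semicontinuity in $v$. □

*Proof of Theorem 1:* By Lemma 1, it suffices to prove $\kappa\le c_r(\pi e)^{-k/2}|R|$ at each $\rho$. We may assume that $J\succ0$ for some $z$. Then $k+r\le N$, the $Q_a$ are independent, and so are the columns of $H_A$.

Label $A$ as $\{1,\dots,k\}$ and put $u_i=P^{1/2}h_i/\sqrt{G_{ii}}$, so that $U^TU$ is the matrix $R$ in (2.3). Change basis so that $Q_i=u_iu_i^T$ for $i\le k$, while $Q_{k+1},\dots,Q_{k+r}$ are Frobenius-orthonormal and orthogonal to the first $k$ matrices. By (1.2),

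$$|\mathcal I|=2^{-k-r}|R\odot R|\ge2^{-k-r}|R|. \tag{B.6}$$

The first $k$ scores are $\frac12[(u_i^Tz)^2-1]$. They vanish on the $2^k$ affine spaces

$$z=z_\epsilon+U_\perp x,$$

where the columns of $U_\perp$ form an orthonormal basis of the orthogonal complement of the column space of $U$. On these spaces, the $i$th score has derivative $\pm1$ with respect to $u_i^Tz$. The pdf of $U^Tz$ at $\epsilon$ is

$$(2\pi)^{-k/2}|R|^{-1/2}e^{-\|z_\epsilon\|^2/2}=2^k(2\pi e)^{-k/2}|R|^{-1/2}\nu_\epsilon, \tag{B.7}$$

and $x$ is an independent standard Gaussian vector.

As functions of $x$, the remaining scores are

$$\zeta^\epsilon_a(x)=\mathrm{const}+b_a^Tx+\tfrac12x^TB_ax,\qquad b_a=C_az_\epsilon,$$

where $B_a=U_\perp^TQ_{k+a}U_\perp$, $C_a=U_\perp^TQ_{k+a}\Pi$, and $\Pi$ projects onto the column space of $U$. Since $\|Q_{k+a}\|_F=1$,

$$2\|C_a\|_F^2+\|B_a\|_F^2\le1. \tag{B.8}$$

We next bound $|J|_+$ on each affine space. The leading $k\times k$ block of $J$ is $M_\epsilon/2$. Since $Q_iz=\epsilon_iu_i$ for $i\le k$, any coefficients $t_{k+1},\dots,t_{k+r}$ can be completed by $t_1,\dots,t_k$ so that $\Pi\sum_{a=1}^{k+r}t_aQ_az=0$. For this choice,

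$$t^TJt\le t^T\Gamma t=\Big\|\sum_{a=1}^rt_{k+a}\nabla\zeta_a^\epsilon\Big\|^2.$$

Thus, when $J\succ0$, the Schur complement of the leading block is at most the gradient Gram matrix $\widetilde\Gamma$ of $\zeta^\epsilon$. Lemma 2 gives

$$|J|_+\le2^{-k}|R|^2\,|\widetilde\Gamma|. \tag{B.9}$$

Combining (B.6), (B.7), and (B.9), we obtain

$$\kappa\le(\pi e)^{-k/2}|R|\cdot2^{r/2}\sum_\epsilon\nu_\epsilon\big\langle|\widetilde\Gamma|\big\rangle_{\zeta^\epsilon}. \tag{B.10}$$

For $r=0$, each bracket equals one, and Lemma 3 gives $c_0=1$. If $H_A^T\Sigma_0^{-1}H_A$ is diagonal, then $R=M_\epsilon=I$ and $\nu_\epsilon=2^{-k}$, so every step is an equality.

For $r\ge1$, apply Lemma 4. Write $\|\cdot\|_q$ for the $L^q$ norm under the product of $\nu$ and the law of $Z$. This measure has mass at most one. Put

$$Y_a=Z^TB_aZ-(\mathrm{tr}\,B_a)I,$$

so that $\mathrm E\|Y_a\|_F^2=(r+1)(r+2)\|B_a\|_F^2$. The tangential gradient in Lemma 4 is the tangential part of $Z^Tb_a+Y_a\omega$. Since $Y_a$ is symmetric,

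$$X_a\le\|Z^Tb_a\|+\min\{\|Y_a\|_F/\sqrt2,\ \|Y_a\|_{\rm op}\}.$$

Using (B.4) with $q=2$, then (B.8) and the Cauchy–Schwarz inequality, gives

$$\|X_a\|_2^2\le(r+1)\Big(\tfrac2{\sqrt e}\|C_a\|_F+\sqrt{\tfrac{r+2}2}\,\|B_a\|_F\Big)^2\le(r+1)\Big(\frac2e+\frac{r+2}2\Big).$$

The factor multiplying $(\pi e)^{-k/2}|R|$ in (B.10) is therefore at most

$$\tfrac{2\sqrt2}\pi\sqrt{3+4/e}<2\quad(r=1),\qquad \tfrac2\pi(6+6/e)<6\quad(r=2).$$

For $r\ge3$, (B.4) and Minkowski's inequality show that $\|b_a\|$ has $L^r$ norm at most $\sqrt r$. Hence $\|Z^Tb_a\|$ has $L^r$ norm $O(r)$.

For each unit vector $\omega$, the quadratic $\omega^TY_a\omega$ has $L^2$ norm at most $\sqrt2$. Gaussian hypercontractivity [17, Ch. 5] bounds its $L^r$ norm by $\sqrt2(r-1)$. Also, $\|Y_a\|_{\rm op}$ is at most twice the maximum of $|\omega^TY_a\omega|$ over a $1/4$-net of $\mathbb S^r$ with at most $9^{r+1}$ points. It follows that $\|X_a\|_r\le K_1r$ for an absolute constant $K_1$.

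Hölder's inequality now bounds the factor in (B.10) by $2^{3r/2+1}(K_1r)^r/[r!\,\mathrm{area}(\mathbb S^r)]$. This is at most $(Kr)^{r/2}$, because $r!\ge(r/e)^r$ and $\mathrm{area}(\mathbb S^r)\ge r^{-r/2}$. □

## Appendix C: Proofs of Corollary 2 and Theorem 2

We whiten the measurements, so that $\Sigma_0=I$. When $H_A$ has independent columns, put $W=(H_A^TH_A)^{-1}$. The matrix inversion lemma gives $G=(D+W)^{-1}$.

*Proof of Corollary 2:* We may assume independent columns, since otherwise $\mathcal M_A(y)$ is empty. Hadamard's inequality gives $|\mathcal I|^{1/2}\le2^{-k/2}\prod_iG_{ii}$. For $\psi\ge0$, Theorem 1 with $w=|\mathcal I|^{1/2}\psi$ therefore yields

$$\int\sum_{\hat\delta\in\mathcal M_A(y)}p(y\,|\,\hat\delta)\,\psi(\hat\delta)\,dy\le(2\pi e)^{-k/2}\int|G|\,\psi\,d\delta. \tag{C.1}$$

Put $s_i=\ln\delta_i$, $\Lambda=D^{1/2}GD^{1/2}$, and $x_i=\Lambda_{ii}$. Then $0\prec\Lambda\prec I$, and differentiation gives

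$$x=\nabla_s\ln|\Sigma|,\qquad \partial x/\partial s=\Lambda\odot(I-\Lambda)\succ0.$$

The map $s\mapsto x$ is thus the gradient of a strictly convex function, and it is injective. By (1.2), its Jacobian is at least $|\Lambda|\prod_i(1-x_i)$. Consequently,

$$|G|\,d\delta=|\Lambda|\,ds\le\prod_i\frac{dx_i}{1-x_i}=dt.$$

Take $\psi=g\circ t$ in (C.1). □

*Proof of Theorem 2(a):* The maximum in (4.1) is attained, because $|\Sigma|\to\infty$ as $\|\delta\|\to\infty$. Choose a maximizer whose support $A$ is smallest. In the coordinates indexed by $A$, we have $\xi=0$ and $J\succeq0$. In the normalized basis of Appendix B, $u_i^Tz=\epsilon_i=\pm1$.

The columns of $H_A$ are independent; compare [3]. Suppose instead that $\sum_ic_i\epsilon_iu_i=0$ with $c\ne0$. Then

$$0\le c^TJc=-\tfrac12\Big\|\sum_ic_iu_iu_i^T\Big\|_F^2,$$

so $\sum_ic_iu_iu_i^T=0$. We could then move $\delta$ without changing $\Sigma$ until a component vanishes, contradicting minimality. The same argument shows that the sparsity constraint has no effect when $k=\mathrm{rank}\,H$.

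For independent columns, $\partial_y\xi$ has full rank wherever $\xi=0$. The stationary pairs $(y,\delta)$ therefore form an $N$-dimensional manifold. Those with singular $J$ are the critical points of its projection onto $y$. By Sard's theorem, the chosen maximizer belongs to $\mathcal M_A(y)$ for almost every $y$.

Finally, stationarity and $I\preceq\Sigma-\delta_ih_ih_i^T$ give

$$G_{ii}=(h_i^TPy)^2\le\|y\|^2\,h_i^TP^2h_i\le\|y\|^2\,G_{ii}(1-\delta_iG_{ii}). \tag{C.2}$$

Thus $t_i\le\ln T$ whenever $\|y\|^2\le T$. By Corollary 2, each independent support of size $j$ contributes at most $\lambda(T)^j$. Summing over supports proves (4.2). □

*Proof of Theorem 2(b):* Put $s_-=3\sqrt N/\mu$ and $s_+=4\sqrt{NT/T_0}/\mu$. For each $A$ of size $k$, let $\Omega_A$ consist of the vectors $y=H_As+v$ with

$$s_-\le|s_i|\le s_+,\qquad H_A^Tv=0,\qquad \|v\|^2\le2N.$$

These vectors satisfy $\|y\|^2\le T/2+2N\le T$. The sets $\Omega_A$ are disjoint, since signal parts with different supports are at distance at least $\mu s_->2\sqrt{2N}$.

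In the coordinates $(s,v)$, the model pdf is $\mathcal N(s;0,D+W)\,\phi(v)$. Choose $\delta_i=s_i^2$. Then $s^T(D+W)^{-1}s\le k$, and Hadamard's inequality gives

$$\mathcal N(s;0,D+W)\ge\prod_i\big[\sqrt{2\pi e}\,(|s_i|+1/\mu)\big]^{-1}.$$

Each factor integrates to

$$\frac2{\sqrt{2\pi e}}\ln\frac{\mu s_++1}{\mu s_-+1}\ge\lambda(T/T_0).$$

The integral over $v$ is at least $1/2$ by Markov's inequality. Summing over $A$ proves (4.3). □

*Proof of Theorem 2(c):* Constants in this proof may depend on $H$. Ordered independent columns $h_{i_1},\dots,h_{i_k}$ generate a flag. Their Gram–Schmidt vectors $f_1,\dots,f_k$ depend, up to sign, only on that flag. Define

$$v_j=(f_j^Th_{i_j})^2\delta_{i_j},\qquad v_{k+1}=1,\qquad \Sigma'=\sum_{j=1}^kv_jf_jf_j^T+\Pi^\perp,$$

where $\Pi^\perp$ projects onto $\mathcal F_k^\perp$. Call $v$ *$\tau$-separated* if $v_j\ge\tau v_{j+1}$ for all $j\le k$. For such $v$ and large $\tau$,

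$$\Sigma'^{-1/2}\sqrt{\delta_{i_j}}\,h_{i_j}=\pm f_j+O(\tau^{-1/2}),\qquad \Sigma'^{-1}=\Pi^\perp+O(\tau^{-1}).$$

Therefore

$$(1-\eta)\Sigma'\preceq\Sigma\preceq(1+\eta)\Sigma',\qquad \eta=O(\tau^{-1/2}). \tag{C.3}$$

*Upper bound.* Fix a large $\tau$, and use the maximizers from part (a). Supports of size less than $k$ contribute $O(\ln^{k-1}T)$. For the others, (C.2) and $G_{ii}\ge1/(\delta_i+W_{ii})$ give $\delta_i\le TW_{ii}$.

If no ordering is $\tau$-separated, then either some $\delta_i$ is bounded or two components are within a bounded ratio, with bounds independent of $T$. Also, $|G|\le\prod_i(\delta_i+w_0)^{-1}$, where $w_0>0$ is the least eigenvalue of $W$. By (C.1), these maximizers contribute $O(\ln^{k-1}T)$ as well.

For the separated maximizers, (C.3) implies

$$p(y\,|\,\delta)\le\Big(\frac{1+\eta}{1-\eta}\Big)^{N/2}\mathcal N\big(y;0,(1+\eta)\Sigma'\big),$$

where $1\le v_k\le\dots\le v_1\le K_2T$ for a constant $K_2$. Divide $[1,K_2T]$ into $n$ intervals of equal logarithmic length. The ordered vectors $v$ lie in $\binom{n+k-1}k$ products of these intervals. Direct integration gives

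$$\int\max_{v'\le v\le v''}\mathcal N(x;0,v)\,dx=1+\lambda(v''/v').$$

Summing over products and flags, we obtain

$$\limsup_{T\to\infty}\frac{S_k(T)}{\lambda(T)^k}\le F_k\Big(\frac{1+\eta}{1-\eta}\Big)^{N/2}\binom{n+k-1}kn^{-k}.$$

Letting $n,\tau\to\infty$ gives the upper bound $F_k/k!$.

*Lower bound.* Fix $\varrho>0$. For each flag, put $y_j=f_j^Ty$. Consider the region where $(y_j^2)_j$ is $\tau$-separated, $y_1^2\le T/(2k)$, and $\|\Pi^\perp y\|\le\varrho$. For large $T$, it lies in the domain of (4.1).

These regions are disjoint for large $\tau$. Indeed, the component of $y$ orthogonal to $\mathcal F_{j-1}$ makes an angle $O((1+\varrho)\tau^{-1/2})$ with the line through $f_j$. Since there are finitely many flags, this determines $\mathcal F_1,\mathcal F_2,\dots$ successively.

On each region, choose $v_j=y_j^2$. Then $y^T\Sigma'^{-1}y\le k+\varrho^2$, so (C.3) gives

$$p(y\,|\,\delta)\ge(1-\eta')\,\phi(\Pi^\perp y)\prod_{j=1}^k\big(\sqrt{2\pi e}\,|y_j|\big)^{-1}.$$

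Here $\phi$ is the standard pdf on $\mathcal F_k^\perp$, and $\eta'\to0$ as $\tau\to\infty$. Integrating in the variables $\ln y_j^2$, each flag contributes at least

$$(1-\eta')\Pr\{\chi^2_{N-k}\le\varrho^2\}\,(1+o(1))\,\lambda(T)^k/k!.$$

Let $T$, $\tau$, and $\varrho$ tend to infinity, in that order. □

## Appendix D: Proof of Theorem 3

(a) Work in $\mathbb R^k\oplus\mathbb R^r$. On the first summand, take the $h_i$ to be the coordinate vectors, and set $\Sigma_0=I_k\oplus0$. On the second, take an orthonormal basis $f_0,\dots,f_{r-1}$, put $E_a=f_0f_a^T+f_af_0^T$, and define

$$V_a=I_r+E_a/r\quad(1\le a<r),\qquad V_r=I_r-\sum_{a=1}^{r-1}E_a/r.$$

These matrices are positive definite on $\mathbb R^r$. The function $\kappa$ factors over the two summands, and the first factor is $(\pi e)^{-k/2}$.

At $\gamma_1=\dots=\gamma_r=1/r$, the second covariance block is $I_r$. Use the orthonormal basis consisting of $I_r/\sqrt r$ and the $E_a/\sqrt2$. All scores vanish at $z=\pm\sqrt r\,f_0$, where

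$$\mathcal I=\tfrac12I_r,\qquad \Gamma=\mathrm{diag}\{1,\tfrac r2,\dots,\tfrac r2\},\qquad J=\mathrm{diag}\{\tfrac12,\tfrac{r-1}2,\dots,\tfrac{r-1}2\}.$$

These two points contribute $2\cdot2^{r/2}(2\pi e)^{-r/2}|J|\,|\Gamma|^{-1/2}$ to the second factor, which equals (5.1). Since $\kappa$ is lower semicontinuous, Lemma 1 proves the claim for $w$ concentrated near this parameter value.

(b) Put $q=k/2$. In $\mathbb R^{q+1}$, with orthonormal basis $f_0,\dots,f_q$, take the columns $h_a^\pm=f_a\pm\eta f_0$ for $1\le a\le q$. Set $v_a=\delta_a^++\delta_a^-$ and $b_a=\eta(\delta_a^+-\delta_a^-)$. Then

$$\Sigma=I+\sum_av_a(f_af_a^T+\eta^2f_0f_0^T)+\sum_ab_a(f_0f_a^T+f_af_0^T). \tag{D.1}$$

The feasible parameters satisfy $v_a\ge0$ and $|b_a|\le\eta v_a$. By basis invariance, we may compute $\kappa_\chi$ in the coordinates $(v,b)$. In these coordinates, it is defined on a full neighborhood of $(\eta,v,b)=0$. We first evaluate it at that point.

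Let $x_0,\dots,x_q\in\mathbb R^L$ be the rows of $Y$. In an orthonormal basis for the stacked model, $\mathcal I=\frac12I_{2q}$, and the scores are

$$\xi_a=\frac{\|x_a\|^2-L}{2\sqrt L},\qquad \xi_a'=\frac{x_0^Tx_a}{\sqrt{2L}}.$$

Where they vanish, (A.2) gives

$$J=\tfrac12I_q\ \oplus\ \tfrac1{2L}\Big((\|x_0\|^2-L)I_q+[x_a^Tx_{a'}]_{a,a'=1}^q\Big).$$

If $\|x_0\|^2\ge q\ge2L$, then $J\succ0$ and $|J|\ge2^{-q}\big(\|x_0\|^2/(4L)\big)^q$.

Given $x_0\neq0$, the pairs $(\xi_a,\xi_a')$ are independent. Each has density $g_L/\|x_0\|$ at the origin, where $g_L$ depends only on $L$. This constant is positive because $L\ge2$, so a vector of norm $\sqrt L$ can be orthogonal to $x_0$.

Since $\Pr\{\chi_L^2\ge q\}\ge e^{-q/2}$, we can choose $\varrho$ with $\Pr\{q\le\chi_L^2\le\varrho\}\ge\frac12e^{-q/2}$. Let $\mathcal Y$ be the compact set on which all scores vanish and $q\le\|x_0\|^2\le\varrho$. Every continuous cutoff $0\le\chi\le1$ that equals one on $\mathcal Y$ then satisfies

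$$\kappa_\chi\ge\tfrac12\Big(\frac{g_L}{4L\sqrt e}\Big)^qq^{q/2}\qquad\text{at }(\eta,v,b)=0. \tag{D.2}$$

It remains to ensure that the maxima being counted are global. By compactness, there is a ball $O$ about $(v,b)=0$ on which the log likelihood is strictly concave for all small $\eta$ and all $Y$ near $\mathcal Y$.

Feasible parameters satisfy $|\Sigma|\ge1+\max_av_a$, so the global maximizers remain bounded for these $\eta$ and $Y$. For $\eta=0$ and $Y\in\mathcal Y$, feasibility forces $b=0$, and the log likelihood is

$$\mathrm{const}-\tfrac L2\sum_a\big[\ln(1+v_a)+(1+v_a)^{-1}\big].$$

Its unique maximizer is $v=0$. Hence all global maximizers lie in $O$ when $\eta$ is small and $Y$ is sufficiently near $\mathcal Y$. Any feasible stationary point in $O$ is then the unique global maximizer.

Choose $\chi$ supported in this neighborhood of $\mathcal Y$. By lower semicontinuity, $\kappa_\chi$ is at least half the bound (D.2) for all $(\eta,v,b)$ near zero. Fix such an $\eta>0$, and choose a pdf $w$ supported on sufficiently small positive $\delta$. Lemma 1 now gives (5.2). □

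## References

[1] K. Qiu and A. Dogandžić, "Variance-component based sparse signal reconstruction and model selection," *IEEE Trans. Signal Processing*, vol. 58, pp. 2935–2952, 2010.

[2] M.E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Machine Learning Research*, vol. 1, pp. 211–244, 2001.

[3] D.P. Wipf and B.D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Processing*, vol. 52, pp. 2153–2164, 2004.

[4] Yu.M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inform. Transmission*, vol. 23, no. 3, 1987.

[5] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inform. Theory*, vol. 42, pp. 40–47, 1996.

[6] J.G. Dowty, "Higher-order asymptotics for the parametric complexity," arXiv:1510.00112, 2015.

[7] D.J. Navarro, "A note on the applied use of MDL approximations," *Neural Computation*, vol. 16, pp. 1763–1768, 2004.

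[8] A. Suzuki, K. Fukuzawa, and K. Yamanishi, "Foundation of calculating normalized maximum likelihood for continuous probability models," arXiv:2409.08387, 2024.

[9] I.M. Skovgaard, "On the density of minimum contrast estimators," *Ann. Stat.*, vol. 18, pp. 779–789, 1990.

[10] S. Hirai and K. Yamanishi, "Upper bound on normalized maximum likelihood codes for Gaussian mixture models," arXiv:1709.00925, 2017.

[11] K. Miyaguchi and K. Yamanishi, "High-dimensional penalty selection via minimum description length principle," arXiv:1804.09904, 2018.

[12] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[13] F. Xiao and D.T.M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560, 2026.

[14] R.A. Horn and C.R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge, UK: Cambridge Univ. Press, 2013.

[15] P.D. Grünwald, *The Minimum Description Length Principle*. Cambridge, MA: MIT Press, 2007.

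[16] D.M. Kane, "The Gaussian surface area and noise sensitivity of degree-$d$ polynomials," arXiv:0912.2709, 2009.

[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge, UK: Cambridge Univ. Press, 1997.
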